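\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PET}{\mathrm{PET}}
\newcommand{\pert}{\mathrm{pert}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EK}{\mathsf{K}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sharp error bounds for projection based embedding theory\\
with local perturbations of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

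\begin{document}
\maketitle

\begin{abstract}
Projection based embedding theory (PET) freezes most of the occupied orbitals of a reference Hamiltonian and solves a perturbed problem in their orthogonal complement. Lin and Zepeda-N\'u\~nez estimated its error for small perturbations. We determine the optimal worst-case energy error, up to absolute constants, for perturbations of arbitrary strength supported in an $r$-dimensional fragment, when all levels below the reference chemical potential are filled. If $rk$ occupied orbitals are left unfrozen and the occupied spectrum lies within $W$ of the chemical potential, this error is of order $rW\sqrt{k}\,e^{-2\pi\sqrt{k}}$ without any gap assumption. We also find the exact order for gapped references, uniformly in the gap. The upper bound is attained by an explicit bath that does not depend on the perturbation, and the lower bound applies even to baths that do. At fixed chemical potential, the same bounds hold for nonlinear functionals and many-body interactions confined to the fragment. For gapped linear problems we also show that a modified perturbative correction has third order error in the density matrix and sixth order error in the energy, for every bath.
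\end{abstract}

\section{Introduction}

Many questions in electronic structure theory concern a local change in a large system, such as a defect, a substituted atom, or a few strongly correlated orbitals. Quantum embedding theories exploit this locality. They treat a ``system'' part accurately and take the remaining ``bath'' part from a reference calculation. Their usefulness depends on how large the system part must be to reach a given accuracy.

We study this question for the projection based embedding theory (PET) of Manby et al.~\cite{Manby}, in the linear algebra formulation of Lin and Zepeda-N\'u\~nez~\cite{LZ}. Let $H_0\in\CC^{N\times N}$ be a Hermitian reference Hamiltonian, for instance a converged Kohn-Sham matrix. Its density matrix is split into two orthogonal projectors, $P_0=P_{0,s}+P_{0,b}$. For $H=H_0+\delta H$ and $N_e$ electrons, the exact energy and the PET energy are
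\begin{equation}\label{eq:E}
 E=\min_{P}\Tr[HP],\qquad E^{\PET}=\min_{P\ge P_{0,b}}\Tr[HP],
\end{equation}
where $P$ runs over orthogonal projectors of rank $N_e$. We denote minimizers by $P$ and $P^{\PET}$. The second problem needs only $N_e-N_b$ eigenvectors, where $N_b=\Tr P_{0,b}$.

For a gapped reference and $\delta H\to0$, the errors of the PET density matrix and energy are shown in~\cite{LZ} to be of orders one and two in $\norm{\delta H}$. The main result there is a perturbative correction, obtained from $N_b$ linear systems. It raises the orders to two and three if the bath is invariant under $H_0$, and is formal otherwise. These estimates do not cover strong perturbations, and convergence with respect to the size of the system part is left open in~\cite{LZ}.

\medskip\noindent\textbf{Related works:}

The closest nonperturbative results concern quantum impurity models. Bravyi and Gosset~\cite{BG} used Zolotarev approximation to prove exponential decay of the eigenvalues of the ground state covariance matrix. Erakovic et al.~\cite{Era} deduced that, for a fixed impurity size and a reference gap $\gamma$, an active space of $O(\log\gamma^{-1}(\log\epsilon^{-1}+\log\log\gamma^{-1}))$ orbitals gives overlap $1-\epsilon$ with the ground state. That space is defined through the exact solution. Arunachalam et al.~\cite{Aru} and Jiang et al.~\cite{Jiang} recently constructed Krylov bases on dyadic energy shells, in which occupations decay exponentially with the Krylov depth for any interaction strength, and obtained polynomial time algorithms. It is therefore known that polylogarithmically many orbitals suffice, and that they can be chosen in advance. To our knowledge, the optimal exponent and a matching lower bound were not known.

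Embedding orbitals built from the projected fragment, and from resolvents applied to it, appear in~\cite{KC,NB}. Rational Krylov spaces with Zolotarev poles are analyzed in~\cite{MR} for Stieltjes functions, and in~\cite{BCKS} for low rank updates of the matrix sign function. Our bath is of this type. From approximation theory we use the construction of Ganelius~\cite{Gan}, the averaging idea of Newman~\cite{New}, and the Adamyan-Arov-Krein theorem~\cite{Pel}.

\medskip\noindent\textbf{Contribution:}

Our main result is Theorem~\ref{thm:main}. Suppose that $\delta H$ is supported in a fragment of dimension at most $r$, that the occupied levels of $H_0$ lie between $\gamma$ and $W\ge2\gamma$ below the chemical potential, and that all levels of $H$ below the chemical potential are filled. Under the constraint $\Tr P_{0,s}\le rk$, $k\ge2$, the best possible worst-case value of $E^{\PET}-E$ is, up to absolute constants,
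\begin{equation}\label{eq:intro}
 rW\,L\exp\Big(-\frac L2-\frac{2\pi^2k}{L}\Big),\qquad L=\min\{2\pi\sqrt k,\Lambda\}.
\end{equation}
Here $\Lambda\le\log(16W/\gamma)$ is an explicit conformal modulus, and $\Lambda=\infty$ for $\gamma=0$. The bound does not involve $N$, $\norm{\delta H}$, the unoccupied spectrum, or a gap of $H$. The upper bound comes from an exact formula for the error, combined with a consequence of the Pauli principle that limits the contribution of each energy scale. The lower bound comes from realizing a prescribed Cauchy-like matrix as an overlap matrix of a rank one perturbation.

Theorem~\ref{thm:nonlinear} extends~\eqref{eq:intro}, at fixed chemical potential, to nonlinear functionals and many-body interactions supported in the fragment. It does not cover a self-consistent Hartree or exchange-correlation response outside the fragment.

As a complement, we show that replacing the correction of~\cite{LZ} by a classical Newton step gives orders three and six for every bath in the gapped linear problem. With our bath and $k$ large enough, this step also applies to strong perturbations.

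\medskip\noindent\textbf{Organization:}

Section~\ref{sec:linear} states the main theorem and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:pert} treats the perturbative correction, and Section~\ref{sec:nonlinear} nonlinear and interacting problems. Section~\ref{sec:eval} describes how to compute the bath, and Section~\ref{sec:conclusion} concludes. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\norm{\cdot}_F$ is the Frobenius norm.

\section{PET for linear problems}\label{sec:linear}

We shift the chemical potential to $0$. Let $P_0$ be the spectral projector of $H_0$ for its negative eigenvalues, and put
\[
 \mc O=\Ran P_0,\qquad N_e^0=\dim\mc O,\qquad A=-H_0|_{\mc O}>0 .
\]
The fragment is a subspace $\mc F\subset\CC^N$, with orthogonal projector $\Pi_{\mc F}$. For $W>0$ and $0\le\gamma\le W/2$, we say that $(H_0,\mc F)$ is \emph{of class $(r,\gamma,W)$} if $\dim\mc F\le r$ and the spectrum of $A$ lies in $[\gamma,W]$. The value $\gamma=0$ means that no gap is assumed.

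A Hermitian $\delta H$ is \emph{supported in $\mc F$} if $\delta H=\Pi_{\mc F}\delta H\Pi_{\mc F}$. An electron number $N_e\le N$ is \emph{admissible} if it is at least the number of negative eigenvalues of $H=H_0+\delta H$. It may differ from $N_e^0$. A \emph{bath} is a subspace $\mc B\subset\mc O$, and $P_{0,b}$ is its orthogonal projector. A finite set of shifts $\Xi\subset[0,\infty)$ defines the bath
\begin{equation}\label{eq:bath}
 \mc B=\mc O\ominus\mc S,\qquad
 \mc S=P_0\mc F+\sum_{\xi\in\Xi}(A+\xi)^{-1}P_0\mc F,\qquad \dim\mc S\le r(\abs\Xi+1).
\end{equation}

Let $\EK(\cdot)$ be the complete elliptic integral of the first kind, as a function of the modulus. Define $\ell\in[0,3-2\sqrt2]$ and $\Lambda$ by
\[
 \frac{4\ell}{(1+\ell)^2}=\frac\gamma W,\qquad
 \Lambda=\frac{\pi \EK'}{2\EK},\qquad \EK=\EK(\ell),\quad \EK'=\EK\big(\sqrt{1-\ell^2}\big).
\]
Thus $\Lambda$ is the Gr\"otzsch ring function of $\ell$. By its standard properties~\cite[Ch.~5]{AVV}, $\Lambda$ decreases continuously from $\infty$ to $\pi$ as $\gamma$ increases from $0$ to $W/2$, and
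\begin{equation}\label{eq:Lambda}
 \log(1/\ell)\le\Lambda\le\log(16W/\gamma).
\end{equation}
For $k\ge1$ put
\begin{equation}\label{eq:eta}
 L_k=\min\{2\pi\sqrt k,\Lambda\},\qquad
 \eps_k=\exp\Big(-\frac{L_k}2-\frac{2\pi^2k}{L_k}\Big),\qquad \eta_k=L_k\eps_k .
\end{equation}
For $\gamma=0$ this is $\eta_k=2\pi\sqrt k\,e^{-2\pi\sqrt k}$. Since $L_k$ minimizes $L/2+2\pi^2k/L$ over $0<L\le\Lambda$ and is nondecreasing in $k$, we have
\begin{equation}\label{eq:slow}
 \eta_{k'}\le\eta_k\exp\big(2\pi^2(k-k')/L_{k'}\big),\qquad 1\le k'\le k .
\end{equation}

\begin{thm}[Optimal error of PET]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all integers $r\ge1$, $k\ge2$ and all $0\le\gamma\le W/2$.
\begin{enumerate}
\item[(i)] There is a set $\Xi$ of at most $k-1$ shifts, depending only on $k,\gamma,W$, with this property. For every $(H_0,\mc F)$ of class $(r,\gamma,W)$, every $\delta H$ supported in $\mc F$ and every admissible $N_e$, the bath~\eqref{eq:bath} satisfies $N_e^0-rk\le N_b\le N_e$ and
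\[
 0\le E^{\PET}-E\le C\,rW\eta_k .
\]
\item[(ii)] There are a pair $(H_0,\mc F)$ of class $(r,\gamma,W)$ and a $\delta H$ supported in $\mc F$, with $N_e=N_e^0$ admissible, such that every bath with $N_b\ge N_e^0-rk$ satisfies
\[
 E^{\PET}-E\ge c\,rW\eta_k .
\]
\end{enumerate}
\end{thm}

\begin{rem}
To guarantee an error of at most $rW\epsilon$ as $\epsilon\to0$, it is thus necessary and sufficient to take $k\sim\log^2(1/\epsilon)/(4\pi^2)$ if $\gamma=0$, and $k\sim\Lambda\log(1/\epsilon)/(2\pi^2)$ for fixed $\gamma/W>0$. If $H$ has a gap $g>0$ above its $N_e$-th eigenvalue, then~\eqref{eq:coercive} below also gives $\norm{P-P^{\PET}}_F^2\le CrW\eta_k/g$.
\end{rem}

\begin{rem}
The chemical potential is a free parameter. By interlacing, any value not exceeding the $(N_e+1-r)$-th lowest eigenvalue of $H_0$ makes a given $N_e\ge r$ admissible for all $\delta H$ supported in $\mc F$.
\end{rem}

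\subsection{Hybridization functions}

Let $\mc G=P_0\mc F$ and $\mc C=\mc O\ominus\mc G$. Then $\dim\mc G\le r$ and $\mc C\perp\mc F$. With respect to $\mc O=\mc G\oplus\mc C$ and $\CC^N=\mc C^\perp\oplus\mc C$, write
\[
 A=\begin{bmatrix}A_0&-T^*\\-T&A_1\end{bmatrix},\qquad
 H_0=\begin{bmatrix}h&T^*\\T&-A_1\end{bmatrix},
\]
where $T:\mc G\to\mc C$ is extended by zero to $\mc O^\perp$. The matrix $A_1$ is positive definite, with spectrum in $[\gamma,W]$. Since $(A+\xi)^{-1}\mc G=\{y+(A_1+\xi)^{-1}Ty:y\in\mc G\}$, the space in~\eqref{eq:bath} is
\[
 \mc S=\mc G\oplus\mc K,\qquad \mc K=\sum_{\xi\in\Xi}(A_1+\xi)^{-1}T\mc G\subset\mc C .
\]
Let $\tilde A$ be the compression of $A_1$ to $\mc K$, and let $\tilde T=\Pi_{\mc K}T$. For $\lambda\ge0$ define matrices on $\mc G$ by
\[
 \Delta(\lambda)=T^*(A_1+\lambda)^{-1}T,\qquad D(\lambda)=T^*(A_1+\lambda)^{-2}T=-\Delta'(\lambda),
\]
and define $\tilde\Delta,\tilde D$ in the same way from $\tilde A,\tilde T$. The following is the usual Galerkin estimate for rational Krylov spaces.

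\begin{lem}\label{lem:galerkin}
For $\lambda\ge0$ we have $0\le\tilde\Delta(\lambda)\le\Delta(\lambda)\le WI$. For $\xi\in\Xi$ we have $\tilde\Delta(\xi)=\Delta(\xi)$ and $\tilde D(\xi)=D(\xi)$. Let $\lambda\notin\Xi$, and let $R$ be a real rational function, bounded at infinity, whose poles are simple and lie in $-\Xi$. If $R(-\lambda)=1$, then
\begin{equation}\label{eq:galerkin}
 \Delta(\lambda)-\tilde\Delta(\lambda)\le T^*R(A_1)^2(A_1+\lambda)^{-1}T .
\end{equation}
\end{lem}

\begin{proof}
Since $A>0$, we have $\Delta(\lambda)\le\Delta(0)\le A_0\le WI$. For $y\in\mc G$, completing the square gives
\[
 y^*\big(\Delta(\lambda)-\tilde\Delta(\lambda)\big)y
 =\min_{z\in\mc K}\big\|(A_1+\lambda)^{1/2}\big((A_1+\lambda)^{-1}Ty-z\big)\big\|^2,
\]
with minimizer $z=(\tilde A+\lambda)^{-1}\tilde Ty$. For $\lambda\in\Xi$ this minimizer equals $(A_1+\lambda)^{-1}Ty$, which proves the two equalities. Finally, $(1-R(x))/(x+\lambda)$ is a linear combination of the functions $1/(x+\xi)$, $\xi\in\Xi$. Hence $z=(I-R(A_1))(A_1+\lambda)^{-1}Ty$ lies in $\mc K$, and this choice gives~\eqref{eq:galerkin}.
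\end{proof}

It is convenient to remove the constraint on the electron number. Put
\[
 \Omega=\min_{0\le P\le I}\Tr[HP],\qquad \Omega^{\PET}=\min_{P_{0,b}\le P\le I}\Tr[HP].
\]

\begin{lem}\label{lem:canonical}
Let $\mc B$ be any bath orthogonal to $\mc G+A^{-1}\mc G$, for instance~\eqref{eq:bath} with $0\in\Xi$. If $\delta H$ is supported in $\mc F$ and $N_e$ is admissible, then $N_b\le N_e$ and $0\le E^{\PET}-E\le\Omega^{\PET}-\Omega$.
\end{lem}

\begin{proof}
The space $\mc K=\mc C\ominus\mc B$ contains $A_1^{-1}T\mc G$, so $\tilde\Delta(0)=\Delta(0)$ as above. Let $\hat H$ be the compression of $H$ to $\mc B^\perp=\mc C^\perp\oplus\mc K$. Eliminating the negative definite blocks $-A_1$ from $H$ and $-\tilde A$ from $\hat H$ gives the same Schur complement $h+\delta H+\Delta(0)$. Therefore $H$ and $\hat H$ have the same number $m$ of nonnegative eigenvalues, and $N-N_e\le m\le N-N_b$.

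List their eigenvalues in nonincreasing order as $\alpha_j$ and $\hat\alpha_j$. By interlacing, $\alpha_j\ge\hat\alpha_j$. Since $\Tr H=\Tr\hat H+\Tr[HP_{0,b}]$,
\[
 E^{\PET}-E=\sum_{j\le N-N_e}(\alpha_j-\hat\alpha_j)\le\sum_{j\le m}(\alpha_j-\hat\alpha_j)=\Omega^{\PET}-\Omega .\qedhere
\]
\end{proof}

\begin{rem}
If $H$ has exactly $N_e$ negative eigenvalues, then $\hat H$ has exactly $N_e-N_b$. The gap of $\hat H$, which is a separate hypothesis in~\cite[Section~2]{LZ}, is then automatic for these baths.
\end{rem}

\subsection{An exact formula for the error}

\begin{prop}[Error formula]\label{prop:formula}
Let $\mc B$ be given by~\eqref{eq:bath} and let $\delta H$ be supported in $\mc F$. For almost every $s\in(0,1)$ there are positive semidefinite matrices $M_\lambda=M_\lambda(s)$ on $\mc G$, indexed by finitely many $\lambda\ge0$, such that
\begin{equation}\label{eq:formula}
 \Omega^{\PET}-\Omega=\int_0^1\sum_\lambda\Tr\big[M_\lambda\big(\Delta(\lambda)-\tilde\Delta(\lambda)\big)\big]\ud s .
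\end{equation}
They satisfy $\sum_\lambda\Tr M_\lambda\le r$ and, for every $\sigma>0$,
\begin{equation}\label{eq:pauli}
 \sum_{\lambda\le\sigma}\Tr\big[M_\lambda\big(sD(\sigma)+(1-s)\tilde D(\sigma)\big)\big]\le r .
\end{equation}
\end{prop}

\begin{proof}
We couple $\mc C^\perp$ both to $\mc C$ and to a separate copy of $\mc K$, and rotate the coupling from one to the other. On the external direct sum $\mc C^\perp\oplus(\mc C\oplus\mc K)$, for $0\le\theta\le\pi/2$, set
\[
 H_{0,\theta}=\begin{bmatrix}h&T_\theta^*\\T_\theta&-A_\oplus\end{bmatrix},\qquad
 A_\oplus=A_1\oplus\tilde A,\qquad
 T_\theta=\begin{bmatrix}\sin\theta\;T\\ \cos\theta\;\tilde T\end{bmatrix}.
\]
Put $H_\theta=H_{0,\theta}+\delta H$ and $\omega(\theta)=\min_{0\le P\le I}\Tr[H_\theta P]+\Tr\tilde A$. At the endpoints, $H_\theta$ decouples into $H\oplus(-\tilde A)$ for $\theta=\pi/2$ and into $\hat H\oplus(-A_1)$ for $\theta=0$. Since $\Tr[HP_{0,b}]=\Tr\tilde A-\Tr A_1$, we get $\omega(\pi/2)=\Omega$ and $\omega(0)=\Omega^{\PET}$.

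The function $\omega$ is Lipschitz. Fix an interior point of differentiability and a minimizer $P$ there. As $\partial_\theta H_{0,\theta}$ is traceless,
\begin{equation}\label{eq:HF}
 \omega'(\theta)=\Tr[(\partial_\theta H_{0,\theta})P]=-\Tr[(\partial_\theta H_{0,\theta})(I-P)].
\end{equation}
The minimizer is the identity on the negative eigenspace of $H_\theta$ and vanishes on the positive one. Hence $X=(I-P)^{1/2}$ and the positive part $K$ of $H_\theta$ satisfy $KX=XH_\theta$. Since $\delta H$ vanishes on $\mc C\oplus\mc K$,
\begin{equation}\label{eq:pull}
 X^*X=I-P\le I,\qquad K\ge0,\qquad KXf=XH_{0,\theta}f\quad\text{for }f\in\mc C\oplus\mc K .
\end{equation}
The rest of the proof uses only~\eqref{eq:HF}, \eqref{eq:pull} and the endpoint values of $\omega$.

Let $Q_\lambda$ be the spectral projectors of $K$, and put $Y=X|_{\mc G}$ and $M_\lambda=Y^*Q_\lambda Y$. Then $\sum_\lambda\Tr M_\lambda=\norm Y_F^2\le r$. By~\eqref{eq:pull},
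\begin{equation}\label{eq:rows}
 Q_\lambda X|_{\mc C\oplus\mc K}=Q_\lambda YT_\theta^*(A_\oplus+\lambda)^{-1}.
\end{equation}
Substituting this into~\eqref{eq:HF} gives
\begin{align*}
 \omega'(\theta)=-2\operatorname{Re}\Tr[Y^*X\,\partial_\theta T_\theta]
 &=-2\operatorname{Re}\sum_\lambda\Tr\big[M_\lambda T_\theta^*(A_\oplus+\lambda)^{-1}\partial_\theta T_\theta\big]\\
 &=-2\sin\theta\cos\theta\sum_\lambda\Tr\big[M_\lambda\big(\Delta(\lambda)-\tilde\Delta(\lambda)\big)\big].
\end{align*}
Integration with $s=\sin^2\theta$ proves~\eqref{eq:formula}.

Now put $U=(A_\oplus+\sigma)^{-1}T_\theta$, so that $U^*U=sD(\sigma)+(1-s)\tilde D(\sigma)$. Let $\Pi$ be the orthogonal projector onto $\Ran U$, which has rank at most $r$. For $\lambda\le\sigma$ we have $J_\lambda:=(A_\oplus+\sigma)(A_\oplus+\lambda)^{-1}\ge I$, and hence $(\Pi J_\lambda\Pi)^2\ge\Pi$. By~\eqref{eq:rows}, $Q_\lambda X\Pi=Q_\lambda YU^*\Pi J_\lambda\Pi$. Therefore
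\[
 r\ge\norm{X\Pi}_F^2\ge\sum_{\lambda\le\sigma}\Tr\big[M_\lambda U^*(\Pi J_\lambda\Pi)^2U\big]
 \ge\sum_{\lambda\le\sigma}\Tr[M_\lambda U^*U].\qedhere
\]
\end{proof}

\subsection{Choice of the shifts}

We use Blaschke products $B(t)=\prod_j(t-t_j)/(t+t_j)$ with zeros $t_j\in(0,1]$. They satisfy $B(-t)=1/B(t)$. By Zolotarev's theorem~\cite[Section~3]{BT}, for $\ell>0$ and every $n\ge0$ there is such a product of degree $n$, with distinct zeros in $(\ell,1)$, for which
\begin{equation}\label{eq:zolo}
 \max_{\ell\le t\le1}\abs{B(t)}\le2\exp\Big(-\frac{\pi^2n}{2\Lambda}\Big).
\end{equation}
We also need a form of a lemma of Ganelius~\cite{Gan}. We include a proof, which exhibits the zeros.

\begin{lem}\label{lem:ganelius}
For every $L\ge\pi$ there is such a product of degree at most $L^2/(4\pi^2)+CL$ with $t^{1/4}\abs{B(t)}\le Ce^{-L/4}$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $G(v)=-\log\abs{\tanh(v/2)}=2\sum_{m\text{ odd}}e^{-m\abs v}/m$. This function is even and positive, and it is convex and decreasing for $v>0$. Moreover $\int_\RR G=\pi^2/2$, and $G(v+d)\le e^{-d}G(v)$ for $v,d\ge0$.

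Put $v_j=2\pi\sqrt j$ and $d_j=v_{j+1}-v_j\le2\pi$ for $j\ge0$. Let $\rho$ equal $1/d_j=(v_j+v_{j+1})/(4\pi^2)$ on $[v_j,v_{j+1})$ and vanish on $(-\infty,0)$. Then $\rho(w)\ge(w-\pi)/(2\pi^2)$ on all of $\RR$.

Fix $v\in\RR$. If $v\notin(v_j,v_{j+1})$, then by convexity the mean of $G(v-\cdot)$ on this cell is at most the average of its two endpoint values. If $v\in(v_j,v_{j+1})$, the mean is at most $\frac2{d_j}\int_0^{d_j/2}G$ and both endpoint values are at least $G(d_j)$. These two quantities differ by at most $C$, since $G(u)+\log u$ is bounded on $(0,2\pi]$. Summing over the cells,
\[
 \sum_{j\ge0}G(v-v_j)\ge\int_\RR G(v-w)\rho(w)\ud w-C\ge\frac{v-\pi}4-C .
\]
Let $n=\lceil L^2/(4\pi^2)\rceil$, so that $L\le v_n\le L+2\pi$. For $v\le v_n$,
\[
 \sum_{j>n}G(v-v_j)\le G(v-v_n)\int_n^\infty e^{v_n-2\pi\sqrt x}\ud x=\frac{v_n+1}{2\pi^2}\,G(v-v_n).
\]
Take the zeros $t_j=e^{v_j-v_n}$ for $0\le j\le n$, and $\lceil(v_n+1)/(2\pi^2)\rceil$ further zeros at $1$. For $t=e^{v-v_n}\in(0,1]$ we obtain $-\log\abs{B(t)}\ge v/4-C\ge(L+\log t)/4-C$.
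\end{proof}

To transfer these functions to the energy axis, we use the M\"obius map
\begin{equation}\label{eq:mobius}
 \varphi(t)=\kappa\,\frac{t+\ell}{1+t},\qquad\kappa=\frac{2W}{1+\ell}.
\end{equation}
It maps $[\ell,1]$ onto $[\gamma,W]$ and $(-1,-\ell]$ onto $(-\infty,0]$. Suppose that $B$ has distinct zeros $t_j\in(\ell,1)$. Then $b=B\circ\varphi^{-1}$ is bounded at infinity and has simple poles at $-\xi_j$, where
\begin{equation}\label{eq:xi}
 \xi_j=-\varphi(-t_j)>0 .
\end{equation}
For $x\in[\gamma,W]$ and $\lambda\ge0$ different from all $\xi_j$,
\begin{equation}\label{eq:ratio}
 \frac{b(x)}{b(-\lambda)}=B(t)B(u),\qquad t=\varphi^{-1}(x)\in[\ell,1],\quad u=\frac{\lambda+\kappa\ell}{\lambda+\kappa}\in[\ell,1).
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
All our sets of shifts contain $0$. By Lemma~\ref{lem:canonical} it then suffices to prove
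\begin{equation}\label{eq:goal}
 \Omega^{\PET}-\Omega\le CrW\eta_k .
\end{equation}
We first prove~\eqref{eq:goal} for every $k\ge1$ using at most $k+C_1L_k$ shifts, where $C_1$ is absolute. The excess is removed at the end. Write $L=L_k$ and $\eps=\eps_k$.

\emph{The shifts.} If $L<\Lambda$, then $L=2\pi\sqrt k$ and $\eps=e^{-L}$, and we take $B$ from Lemma~\ref{lem:ganelius}. If $L=\Lambda$, we multiply that product by the product~\eqref{eq:zolo} of degree $\lceil k-L^2/(4\pi^2)\rceil$. In both cases
\begin{equation}\label{eq:B}
 \deg B\le k+CL,\qquad t^{1/4}\abs{B(t)}\le C\eps^{1/4}\quad\text{on }[\ell,1].
\end{equation}
Let $\sigma_j=2^{-j}W$ for $0\le j\le J=\lceil L/\log2\rceil$. Moving a zero from $(0,\ell)$ to $\ell$ does not increase $\abs B$ on $[\ell,1]$. After a further small displacement, which at most doubles the constant in~\eqref{eq:B}, we may assume that the zeros are distinct, lie in $(\ell,1)$, and give shifts~\eqref{eq:xi} different from all $\sigma_j$. Take
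\begin{equation}\label{eq:Xi}
 \Xi=\{0\}\cup\{\xi_j\}\cup\{\sigma_0,\dots,\sigma_J\},\qquad\abs\Xi\le k+C_1L .
\end{equation}
Since $\kappa\le2W$ and $\kappa\ell\ge\gamma/2$, in~\eqref{eq:ratio} we have $t\ge x/(4W)$ and $u\ge\min\{\lambda+\gamma,W\}/(6W)$. Hence, for $x$ in the spectrum of $A_1$ and $0\le\lambda\notin\Xi$,
\begin{equation}\label{eq:b}
 \frac{b(x)^2}{b(-\lambda)^2}\le\frac{C\eps W}{\sqrt{x\min\{\lambda+\gamma,W\}}}.
\end{equation}
Terms with $\lambda\in\Xi$ vanish in~\eqref{eq:formula}. We divide the others into three ranges.

\emph{High energies, $\lambda>W$.} Apply~\eqref{eq:galerkin} with $R(x)=b(x)/b(-\lambda)$. By~\eqref{eq:b} and $x+\lambda\ge2\sqrt{xW}$, we have $R(x)^2/(x+\lambda)\le C\eps/x$. So $\Delta(\lambda)-\tilde\Delta(\lambda)\le C\eps\Delta(0)\le C\eps WI$, and these terms contribute at most $CrW\eps$.

\emph{Intermediate energies, $\sigma_{j+1}<\lambda<\sigma_j$ with $0\le j<J$.} Use
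\begin{equation}\label{eq:R}
 R(x)=\frac{b(x)q(x)}{b(-\lambda)q(-\lambda)},
\end{equation}
where $q(x)=x/((x+\sigma_j)(x+\sigma_{j+1}))$. Then $\abs{q(x)/q(-\lambda)}\le2x\sigma_j/(x+\sigma_j)^2$, and~\eqref{eq:b} gives
\[
 \frac{R(x)^2(x+\sigma_j)^2}{x+\lambda}\le C\eps W\frac{(x\sigma_j)^{3/2}}{(x+\sigma_j)^3}\le C\eps W .
\]
Thus $\Delta(\lambda)-\tilde\Delta(\lambda)\le C\eps WD(\sigma_j)$. Because $\sigma_j\in\Xi$, we have $\tilde D(\sigma_j)=D(\sigma_j)$, and~\eqref{eq:pauli} becomes $\sum_{\lambda\le\sigma_j}\Tr[M_\lambda D(\sigma_j)]\le r$. Each of the $J\le CL$ intervals therefore contributes at most $CrW\eps$.

\emph{Low energies, $\lambda<\sigma_J$.} Suppose first that $L=\Lambda$. By~\eqref{eq:Lambda}, $\sigma_J\le We^{-\Lambda}\le W\ell\le\gamma\le x$. Taking $q(x)=1/(x+\sigma_J)$ in~\eqref{eq:R}, we find
\[
 \frac{R(x)^2(x+\sigma_J)^2}{x+\lambda}\le\frac{C\eps W\sigma_J^2}{x\sqrt{x\gamma}}\le C\eps W .
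\]
The contribution is at most $CrW\eps$, as before. Suppose next that $L<\Lambda$, so that $\sigma_J\le W\eps$. Then
\[
 \Delta(\lambda)-\tilde\Delta(\lambda)\le\Delta(\lambda)-\tilde\Delta(\sigma_J)=\Delta(\lambda)-\Delta(\sigma_J)=\int_\lambda^{\sigma_J}D(\sigma)\ud\sigma .
\]
By~\eqref{eq:pauli}, the sum of the low energy terms at a given $s$ is at most $r\sigma_J/s$. It is also at most $rW$, by Lemma~\ref{lem:galerkin}. Their contribution is therefore at most
\[
 rW\int_0^1\min\{1,\eps/s\}\ud s=rW\eps(1+L).
\]
Adding the three ranges proves~\eqref{eq:goal} for the shifts~\eqref{eq:Xi}.

\emph{The number of shifts.} Put $k'=k-\lceil C_1L_k\rceil-1$. There is an absolute $k_0\ge2$ such that $k'\ge k/2$ whenever $k\ge k_0$. For such $k$, the construction for $k'$ uses at most $k-1$ shifts, and $L_{k'}\ge L_k/\sqrt2$. So $\eta_{k'}\le C\eta_k$ by~\eqref{eq:slow}. For $2\le k<k_0$ take $\Xi=\{0\}$. Then~\eqref{eq:formula} is at most $rW$, while $\eta_k\ge c$ because $\pi\le L_k\le2\pi\sqrt{k_0}$.
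\end{proof}

\section{Optimality of the error bound}\label{sec:lower}

The lower bound is reduced to the singular values of an explicit integral operator.

\begin{lem}\label{lem:hankel}
Let $0<\ell\le3-2\sqrt2$. The singular values $s_1\ge s_2\ge\cdots$ of the operator on $L^2(\ell,1)$ with kernel $(tu)^{1/4}/(t+u)$ satisfy
\[
 s_{j+1}\ge c\exp\Big(-\frac\Lambda4-\frac{\pi^2j}\Lambda\Big),\qquad j\ge0 .
\]
\end{lem}

\begin{proof}
Let $\hat f$ be the Laplace transform of $f\in L^2(0,\infty)$, and put $(\mc Jf)(t)=t^{1/4}\hat f(t)$ for $\ell<t<1$. Our operator is $\mc J\mc J^*$. It has the same nonzero singular values as $\Gamma=\mc J^*\mc J$, which is a compact Hankel operator.

By the Adamyan-Arov-Krein theorem~\cite[Ch.~4]{Pel}, there is a Hankel operator $\Gamma_j$ of rank at most $j$ with $\norm{\Gamma-\Gamma_j}=s_{j+1}$. Its kernel is shift invariant and has codimension at most $j$. By Beurling's theorem, the Laplace transform maps this kernel onto $BH^2$. Here $H^2$ is the Hardy space of the right half plane, and $B(z)=\prod_i(z-z_i)/(z+\bar z_i)$ has at most $j$ factors, with $\operatorname{Re}z_i>0$. For $\tau>0$, the function $f$ with $\hat f(z)=B(z)\sqrt{2\tau}/(z+\tau)$ is a unit vector in the kernel. Hence
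\[
 s_{j+1}\ge\langle f,\Gamma f\rangle=\int_\ell^1\abs{B(t)}^2\frac{2\tau}{(t+\tau)^2}\,t^{1/2}\ud t .
\]
Integrate over $\tau\in(\ell,1)$ against $\mathrm d\tau/\tau$. Since $\int_\ell^12(t+\tau)^{-2}\ud\tau\ge(1-\ell)/(2t)$ and $\log(1/\ell)\le\Lambda$,
\begin{equation}\label{eq:average}
 \Lambda s_{j+1}\ge c\int_\ell^1\abs{B(t)}^2t^{-1/2}\ud t .
\end{equation}

We estimate this integral by averaging $\log\abs B$, as in~\cite{New}, here against the probability measure
\[
 \mathrm d\nu=\frac{\mathrm dt}{\EK'\,t\,w(t)},\qquad w(t)=\sqrt{(1-\ell^2/t^2)(1-t^2)},\qquad\ell<t<1 .
\]
It is invariant under $t\mapsto\ell/t$. Thus $\int\log t\ud\nu=\frac12\log\ell\ge-\Lambda/2$ and $\int\log w\ud\nu=\int\log(1-t^2)\ud\nu$. The last integral is at least $-C$, because the density of $\nu$ is at most $C(1-t)^{-1/2}$ for $t\ge1/2$. The substitution $v=t^2$ gives
\[
 \frac{\mathrm d}{\mathrm dz}\int\log\frac{t+z}{t-z}\ud\nu(t)=\int\frac{2t}{t^2-z^2}\ud\nu(t)=\frac{\pi}{\EK'\sqrt{(\ell^2-z^2)(1-z^2)}} .
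\]
So the function being differentiated is the Schwarz-Christoffel map of the upper half plane onto a rectangle whose real parts fill $(-\pi\EK/\EK',\pi\EK/\EK')$. By conjugation symmetry and continuity, its real part is at most $\pi\EK/\EK'=\pi^2/(2\Lambda)$ at every $z_i$. Therefore $\int\log\abs B\ud\nu\ge-\pi^2j/(2\Lambda)$. Jensen's inequality yields
\[
 \int_\ell^1\abs B^2t^{-1/2}\ud t=\EK'\int\abs B^2t^{1/2}w\ud\nu\ge c\,\EK'\exp\Big(-\frac{\pi^2j}\Lambda-\frac\Lambda4\Big).
\]
As $\EK\ge\pi/2$, we have $\EK'\ge\Lambda$, and~\eqref{eq:average} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Increasing $\gamma$ shrinks the class. Since $\pi\le L_k\le\Lambda$, we may increase $\gamma$ until $\Lambda=L_k$, which leaves $\eta_k$ unchanged. In particular $\ell>0$, and Lemma~\ref{lem:hankel} gives
\begin{equation}\label{eq:tail}
 \sum_{j>k}s_j^2\ge\frac{c\,\eps_k}{1-e^{-2\pi^2/\Lambda}}\ge c\,\eta_k .
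\end{equation}

\emph{The overlap matrix.} Divide $(\ell,1)$ into $n$ cells of length $d$, with midpoints $t_i$. Define
\[
 X_{ij}=\frac d{10}\,\frac{(t_j/t_i)^{1/4}}{t_i+t_j},\qquad
 \hat X_{ij}=t_i^{1/2}X_{ij}=\frac d{10}\,\frac{(t_it_j)^{1/4}}{t_i+t_j}.
\]
Regarded as operators with piecewise constant kernels, these matrices converge in Hilbert-Schmidt norm as $n\to\infty$. By Schur's test with the function $t^{-1/2}$, the kernel $(t/u)^{1/4}/(t+u)$ has operator norm at most $\int_0^\infty v^{-1/4}(1+v)^{-1}\ud v=\sqrt2\pi<5$. By~\eqref{eq:tail} we can thus fix $n>k$ such that
\begin{equation}\label{eq:Xtail}
 \norm X\le\tfrac12,\qquad\sum_{j>k}s_j(\hat X)^2\ge c\,\eta_k .
\end{equation}
Put $x_j=\varphi(t_j)\in(\gamma,W)$ and $\lambda_i=-\varphi(-t_i)>0$. The identity
\[
 \varphi(t)-\varphi(-u)=\frac{\kappa(1-\ell)(t+u)}{(1+t)(1-u)}
\]
shows that $(\lambda_i+x_j)X_{ij}=y_iz_j$ for some real numbers $y_i,z_j$. With $t=\ell$, it also shows that $\lambda_i+\gamma\ge Wt_i$, because $2(1-\ell)\ge(1+\ell)^2$.

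\emph{The Hamiltonians for $r=1$.} Since $\norm X<1$, there is a basis $e_1,\dots,e_n,\psi_1,\dots,\psi_n$ of $\RR^{2n}$ in which each of the two families is orthonormal and $\psi_i^*e_j=X_{ij}$. Let $v$ be the vector with $e_j^*v=z_j$ and $\psi_i^*v=-y_i$. Define
\[
 H_0e_j=-x_je_j,\qquad H_0\psi_i=\lambda_i\psi_i-y_iv,\qquad \delta H=-vv^*,\qquad\mc F=\operatorname{span}\{v\}.
\]
The matrix $H_0$ is symmetric, since
\[
 e_j^*H_0\psi_i=\lambda_iX_{ij}-y_iz_j=-x_jX_{ij}=\psi_i^*H_0e_j,\qquad
 \psi_l^*H_0\psi_i=\lambda_i\delta_{li}+y_ly_i .
\]
Moreover $H\psi_i=\lambda_i\psi_i$. The quadratic forms of $H_0$ and $H$ are both at most $-\gamma$ on unit vectors of $\operatorname{span}\{e_j\}$, and positive definite on $\operatorname{span}\{\psi_i\}$. So each matrix has $n$ eigenvalues in $(-\infty,-\gamma]$ and $n$ positive eigenvalues. It follows that $\mc O=\operatorname{span}\{e_j\}$, that $(H_0,\mc F)$ is of class $(1,\gamma,W)$, that $N_e=n$ is admissible, and that $I-P=\sum_i\psi_i\psi_i^*$.

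\emph{The error.} For any bath, using $\Tr P^{\PET}=\Tr P$ and $(H+\gamma)P\le0$,
\begin{align*}
 E^{\PET}-E&=\Tr\big[(H+\gamma)(I-P)P^{\PET}\big]-\Tr\big[(H+\gamma)P(I-P^{\PET})\big]\\
 &\ge\sum_i(\lambda_i+\gamma)\norm{P_{0,b}\psi_i}^2\ge W\norm{\hat XP_{0,b}}_F^2 .
\end{align*}
In the last expression $P_{0,b}$ is written in the basis $\{e_j\}$ of $\mc O$. If $N_b\ge n-k$, then $\hat X-\hat XP_{0,b}$ has rank at most $k$. The Eckart-Young theorem and~\eqref{eq:Xtail} give $E^{\PET}-E\ge cW\eta_k$.

For general $r$, take the direct sum of $r$ copies. The same estimate holds for every bath, including those that mix the copies, with $\hat X$ replaced by $I_r\otimes\hat X$. The squares of its singular values beyond the first $rk$ sum to $r\sum_{j>k}s_j(\hat X)^2$.
\end{proof}

\section{Perturbative correction to PET for linear problems}\label{sec:pert}

\subsection{Small perturbations}

For a gapped reference, the error formula gives exponential convergence together with the quadratic dependence on $\delta H$ found in~\cite{LZ}, and the constants are explicit.

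\begin{prop}\label{prop:explicit}
Let $(H_0,\mc F)$ be of class $(r,\gamma,W)$ with $\gamma>0$, and let $k\ge2$. Let $\Xi$ consist of $0$ and the shifts~\eqref{eq:xi} of the Zolotarev product of degree $k-2$. For every $\delta H$ supported in $\mc F$ and every admissible $N_e$,
\[
 E^{\PET}-E\le16\,We^{-2\pi^2(k-2)/\Lambda}\min\big\{r,\ \norm{\delta H}_F^2/\gamma^2\big\}.
\]
\end{prop}

\begin{proof}
By~\eqref{eq:zolo}, \eqref{eq:ratio} and Lemma~\ref{lem:galerkin}, $\norm{\Delta(\lambda)-\tilde\Delta(\lambda)}\le16We^{-2\pi^2(k-2)/\Lambda}$ for all $\lambda\ge0$. By Lemma~\ref{lem:canonical} and Proposition~\ref{prop:formula}, it remains to show $\norm Y_F\le\norm{\delta H}_F/\gamma$ in the proof of that proposition.

The space $\mc O'=\mc G\oplus\mc C\oplus\mc K$ is invariant under $H_{0,\theta}$. The quadratic form of $-H_{0,\theta}$ at $(y,z,\tilde z)\in\mc O'$ is the sum of the forms of $A$ at $\sin\theta\,y+z$ and at $\cos\theta\,y+\tilde z$. Hence $-H_{0,\theta}\ge\gamma$ on $\mc O'$. Restrict the identity $KX-XH_{0,\theta}=X\delta H$ to $\mc O'$, and write it in eigenbases of $K$ and $H_{0,\theta}|_{\mc O'}$. This gives $\gamma\norm{X|_{\mc O'}}_F\le\norm{\delta H}_F$, which proves the claim.
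\end{proof}

\subsection{A correction for arbitrary baths}

With respect to $\Ran P^{\PET}$ and its orthogonal complement, write
\[
 H=\begin{bmatrix}H_o&S^*\\S&H_u\end{bmatrix},
\]
and solve the Sylvester equation
\begin{equation}\label{eq:sylvester}
 \mc LZ_1:=H_uZ_1-Z_1H_o=-S .
\end{equation}
Let $P^{\pert}$ be the orthogonal projector onto the graph of $Z_1$, and put $E^{\pert}=\Tr[HP^{\pert}]$. The correction of~\cite{LZ} results from~\eqref{eq:sylvester} by dropping the system-bath blocks of $H_o$, replacing its bath block by that of $H_0$, and linearizing the projector. Keeping $H_o$ costs $N_e$ shifted linear systems instead of $N_b$.

Equation~\eqref{eq:sylvester} is a Newton step for the Riccati equation of an invariant subspace~\cite{Ste}, and cubic convergence of such steps for Hermitian matrices is classical (see~\cite{ASVM}). We need a version that involves only the energy error and the gap, so that it can be combined with Theorem~\ref{thm:main}.

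\begin{prop}\label{prop:newton}
Suppose that $H$ has a gap $g>0$ between its $N_e$-th and $(N_e+1)$-th eigenvalues, and that $e:=E^{\PET}-E\le g/4$. Then~\eqref{eq:sylvester} has a unique solution, and
\[
 0\le E^{\pert}-E\le36\,e^3/g^2,\qquad\norm{P-P^{\pert}}_F^2\le72\,e^3/g^3 .
\]
\end{prop}

\begin{proof}
Shift $H$ so that the gap is $(-g/2,g/2)$, and let $H=H_+-H_-$ be its decomposition into positive and negative parts. Every orthogonal projector $P'$ of rank $N_e$ satisfies
\begin{equation}\label{eq:coercive}
 \Tr[HP']-E=\Tr[H_+P']+\Tr[H_-(I-P')]\ge\frac g2\norm{P-P'}_F^2 .
\end{equation}
For $P'=P^{\PET}$ call the two middle terms $e_+$ and $e_-$, so that $e_++e_-=e$.

The eigenvalues of $H_o$ exceed the lowest $N_e$ eigenvalues of $H$ by nonnegative amounts with sum $e$. So $H_o\le-g/4$, and likewise $H_u\ge g/4$. Thus $\mc L\ge g/2$ for the Frobenius inner product. Put $\norm Z_{\mc L}^2=\Tr[Z^*H_uZ]-\Tr[ZH_oZ^*]$.

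By~\eqref{eq:coercive}, the squared sines of the principal angles between $\Ran P$ and $\Ran P^{\PET}$ sum to at most $e/g\le1/4$. Hence $\Ran P$ is the graph of a matrix $Z$ with $\norm Z_F^2\le4e/(3g)\le1/3$. Its invariance under $H$ gives
\[
 \mc LZ=-S+Z_2,\qquad Z_2:=ZS^*Z,\qquad\Tr[S^*Z]=-e .
\]
Eliminating $S$, we get $Z_2=ZZ_2^*Z-Z(Z^*H_uZ)+(ZH_oZ^*)Z$, and so $\norm{Z_2}_F\le\frac32\norm Z_F\norm Z_{\mc L}^2$. It follows that $\norm Z_{\mc L}^2=e+\Tr[Z^*Z_2]\le e+\frac12\norm Z_{\mc L}^2$. Therefore $\norm Z_{\mc L}^2\le2e$ and $\norm{Z_2}_F^2\le12e^3/g$. The difference $V=Z_1-Z=-\mc L^{-1}Z_2$ then satisfies $\norm V_{\mc L}^2\le24e^3/g^2$.

Finally,
\[
 P^{\pert}\le\begin{bmatrix}I\\Z_1\end{bmatrix}\begin{bmatrix}I\\Z_1\end{bmatrix}^*,\quad
 I-P^{\pert}\le\begin{bmatrix}-Z_1^*\\I\end{bmatrix}\begin{bmatrix}-Z_1^*\\I\end{bmatrix}^*,\quad
 H_+\begin{bmatrix}I\\Z\end{bmatrix}=0,\quad H_-\begin{bmatrix}-Z^*\\I\end{bmatrix}=0 .
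\]
The lower diagonal block of $H_+=H+H_-$ is at most $H_u+e_-$, and the upper diagonal block of $H_-=H_+-H$ is at most $-H_o+e_+$. The equality in~\eqref{eq:coercive} now gives
\[
 E^{\pert}-E\le\norm V_{\mc L}^2+e\norm V_F^2\le\tfrac32\norm V_{\mc L}^2\le36e^3/g^2 .
\]
The inequality in~\eqref{eq:coercive} gives the bound on the density matrix.
\end{proof}

\begin{cor}
Suppose that $H$ has a gap $g>0$ above its $N_e$-th eigenvalue.
\begin{enumerate}
\item[(a)] Let $N_e=N_e^0$, and let $\delta H$ be any Hermitian matrix with $\norm{\delta H}_F\le g/3$. For every bath,
\[
 \norm{P-P^{\pert}}_F\le24\,\norm{\delta H}_F^3/g^3,\qquad E^{\pert}-E\le288\,\norm{\delta H}_F^6/g^5 .
\]
\item[(b)] In the setting of Theorem~\ref{thm:main}(i), and with its constant $C$, suppose that $CrW\eta_k\le g/4$. Then $E^{\pert}-E\le36(CrW\eta_k)^3/g^2$, whatever the size of $\delta H$.
\end{enumerate}
\end{cor}

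\begin{proof}
Part (b) is immediate. In (a), $P_0$ is feasible for PET, so $e\le e_0:=\Tr[H(P_0-P)]$. By the minimality of $P_0$ for $H_0$ and by~\eqref{eq:coercive},
\[
 e_0\le\Tr[\delta H(P_0-P)]\le\norm{\delta H}_F\sqrt{2e_0/g}.
\]
Thus $e\le2\norm{\delta H}_F^2/g\le g/4$, and Proposition~\ref{prop:newton} applies.
\end{proof}

\section{PET for nonlinear and interacting problems}\label{sec:nonlinear}

We now treat the fragment at a different level of theory from the reference. The chemical potential is fixed at $0$, and the electron number is free. We consider two models.

In the \emph{nonlinear model}, $\Phi$ is a real $C^1$ function on the Hermitian matrices on $\mc F$, not necessarily convex, and
\[
 \mc E[P]=\Tr[H_0P]+\Phi(\Pi_{\mc F}P\Pi_{\mc F}),\qquad
 \Omega=\min_{0\le P\le I}\mc E[P],\qquad\Omega^{\PET}=\min_{P_{0,b}\le P\le I}\mc E[P].
\]

In the \emph{interacting model}, $\mathbf H=\sum_{p,q}(H_0)_{pq}a_p^\dagger a_q+\mathbf V$ acts on the fermionic Fock space over $\CC^N$. Here $\mathbf V$ is any even Hermitian polynomial in the operators $a(f),a^\dagger(f)$ with $f\in\mc F$. We let $\Omega$ be the lowest eigenvalue of $\mathbf H$. We let $\Omega^{\PET}$ be the minimum of $\langle\Psi,\mathbf H\Psi\rangle$ over unit vectors $\Psi$ in which the bath is filled, that is, $a^\dagger(f)\Psi=0$ for all $f\in\mc B$.

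\begin{thm}\label{thm:nonlinear}
Let $k\ge2$, let $(H_0,\mc F)$ be of class $(r,\gamma,W)$, and let $\mc B$ be the bath of Theorem~\ref{thm:main}(i). In both models, for every $\Phi$ and every $\mathbf V$,
\[
 0\le\Omega^{\PET}-\Omega\le C\,rW\eta_k .
\]
Conversely, each model has an instance of class $(r,\gamma,W)$ for which every bath with $N_b\ge N_e^0-rk$ gives $\Omega^{\PET}-\Omega\ge c\,rW\eta_k$.
\end{thm}

\begin{proof}
The proof of~\eqref{eq:goal} depends on the perturbation only through the conclusion of Proposition~\ref{prop:formula}. We verify that conclusion for both models.

Let $\omega(\theta)$ be $\Tr\tilde A$ plus the minimal energy of the model with $H_0$ replaced by $H_{0,\theta}$. At each endpoint, one of the summands $\mc K$ and $\mc C$ is decoupled. It is orthogonal to $\mc F$ and has a negative definite Hamiltonian, so it contributes $-\Tr\tilde A$ or $-\Tr A_1$. Filling the bath produces the model on $\mc B^\perp$ with the compression of $H_0$, plus the constant $\Tr[H_0P_{0,b}]$. Hence again $\omega(\pi/2)=\Omega$ and $\omega(0)=\Omega^{\PET}$.

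The energy of a state depends on $\theta$ only through $\Tr[H_{0,\theta}P]$, where $P$ is its one-body density matrix. So $\omega$ is Lipschitz and~\eqref{eq:HF} holds. It remains to find $X$ and $K$ satisfying~\eqref{eq:pull}.

In the nonlinear model the feasible set is convex. A minimizer $P$ therefore also minimizes $P'\mapsto\Tr[(H_{0,\theta}+\nabla\Phi)P']$, where the gradient is evaluated at $\Pi_{\mc F}P\Pi_{\mc F}$ and is supported in $\mc F$. Take $X=(I-P)^{1/2}$, and let $K$ be the positive part of $H_{0,\theta}+\nabla\Phi$.

In the interacting model we use the pull-through identity, which also underlies~\cite{Aru,Jiang}. Let $\Psi$ be a normalized ground state of the interpolated Hamiltonian $\mathbf H_\theta$. Let $K$ be $\mathbf H_\theta$ minus its lowest eigenvalue, and put $Xf=a^\dagger(f)\Psi$. The anticommutation relations give $X^*X=I-P$. For $f\perp\mc F$, the operator $a^\dagger(f)$ commutes with $\mathbf V$, and so
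\[
 KXf=[\mathbf H_\theta,a^\dagger(f)]\Psi=XH_{0,\theta}f .
\]
This proves the upper bound.

Both models contain the linear one. For the converse, take the example of Theorem~\ref{thm:main}(ii) with $k+2$ in place of $k$. Given $\mc B$, let $\mc B'=\mc B\cap(\mc G+A^{-1}\mc G)^\perp$, which has codimension at most $r(k+2)$ in $\mc O$. Passing from $\mc B$ to $\mc B'$ does not increase $\Omega^{\PET}$, and Lemma~\ref{lem:canonical} applies to $\mc B'$. Therefore $\Omega^{\PET}-\Omega\ge crW\eta_{k+2}$, and $\eta_{k+2}\ge c\,\eta_k$ by~\eqref{eq:slow}.
\end{proof}

\section{Evaluation of the bath projector}\label{sec:eval}

The reference calculation provides the occupied eigenpairs $H_0\Psi_0=\Psi_0\Lambda_0$. In this basis $A=-\Lambda_0$ is diagonal, so~\eqref{eq:bath} requires no linear solver. Algorithm~\ref{alg:bath} is run once for each fragment, and its output serves all perturbations supported there.

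\begin{algorithm}[ht]
\caption{Construction of the bath projector.}\label{alg:bath}
\begin{algorithmic}[1]
\Statex Input: $\Psi_0$, $\Lambda_0$, a basis $F$ of $\mc F$, and the shifts $\xi_1,\dots,\xi_m$ of Theorem~\ref{thm:main} or Proposition~\ref{prop:explicit}.
\Statex Output: $P_{0,b}$.
\State Compute $F_0=\Psi_0^*F$.
\State Compute an orthonormal basis $U$ of the range of
$[F_0,\ (\xi_1-\Lambda_0)^{-1}F_0,\ \dots,\ (\xi_m-\Lambda_0)^{-1}F_0]$.
\State Set $P_{0,b}=\Psi_0(I-UU^*)\Psi_0^*$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Shrinking the bath cannot increase the PET energy. A bath obtained by localization, as in~\cite{Manby,LZ}, can therefore be intersected with~\eqref{eq:bath}. This releases at most $rk$ further orbitals, and the resulting bath satisfies the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:nonlinear}.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

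For perturbations supported in a fragment and admissible electron numbers, we have determined the optimal worst-case energy error of PET up to absolute constants, uniformly in the strength of the perturbation and in the gap of the reference. A single rational Krylov bath attains it, and knowing the perturbation in advance gains at most a constant factor in the worst case. At fixed chemical potential, the same holds for nonlinear terms and interactions on the fragment.

Several questions remain. In fully self-consistent Kohn-Sham theory, a local change of the nuclei induces a long range change of the Hartree potential, which is outside our assumptions. For the nonlinear and interacting models we have not treated a fixed electron number. Finally, our bounds concern the worst case in exact arithmetic, and a numerical comparison with localized baths for real molecules remains to be done.

\begin{thebibliography}{99}

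\bibitem{ASVM} P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, \emph{Cubically convergent iterations for invariant subspace computation}, SIAM J. Matrix Anal. Appl., 26 (2004), pp.~70--96.

\bibitem{AVV} G. D. Anderson, M. K. Vamanamurthy, and M. Vuorinen, \emph{Conformal Invariants, Inequalities, and Quasiconformal Maps}, Wiley, New York, 1997.

\bibitem{Aru} S. Arunachalam, S. Bravyi, A. Chowdhury, A. Dutt, A. Gheorghiu, and Z. Li, \emph{Quantum impurity models: easy at equilibrium, universal in motion}, arXiv:2610.02130, (2026).

\bibitem{BCKS} B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer, \emph{Low-rank updates of matrix functions II: Rational Krylov methods}, arXiv:2008.11501, (2020).

\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248.

\bibitem{BG} S. Bravyi and D. Gosset, \emph{Complexity of quantum impurity problems}, Comm. Math. Phys., 356 (2017), pp.~451--500.

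\bibitem{Era} M. Erakovic, F. Witteveen, D. Harley, J. G\"unther, M. Bensberg, O. R. Meitei, M. Cho, T. Van Voorhis, M. Reiher, and M. Christandl, \emph{High ground state overlap via quantum embedding methods}, arXiv:2408.01940, (2024).

\bibitem{Gan} T. Ganelius, \emph{Rational approximation in the complex plane and on the line}, Ann. Acad. Sci. Fenn. Ser. A I Math., 2 (1976), pp.~129--145.

\bibitem{Jiang} J. Jiang, N. Ju, O. Parekh, C. Rayudu, and A. Zhao, \emph{Polynomial-time classical and quantum simulation of quantum impurity models}, arXiv:2610.02167, (2026).

\bibitem{KC} G. Knizia and G. K.-L. Chan, \emph{Density matrix embedding: A strong-coupling quantum embedding theory}, J. Chem. Theory Comput., 9 (2013), pp.~1428--1432.

\bibitem{LZ} L. Lin and L. Zepeda-N\'u\~nez, \emph{Projection based embedding theory for solving Kohn-Sham density functional theory}, arXiv:1807.08859, (2018).

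\bibitem{Manby} F. R. Manby, M. Stella, J. D. Goodpaster, and T. F. Miller III, \emph{A simple, exact density-functional-theory embedding scheme}, J. Chem. Theory Comput., 8 (2012), pp.~2564--2568.

\bibitem{MR} S. Massei and L. Robol, \emph{Rational Krylov for Stieltjes matrix functions: convergence and pole selection}, arXiv:1908.02032, (2019).

\bibitem{New} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964), pp.~11--14.

\bibitem{NB} M. Nusspickel and G. H. Booth, \emph{Frequency-dependent and algebraic bath states for a dynamical mean-field theory with compact support}, arXiv:1909.07713, (2019).

\bibitem{Pel} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, New York, 2003.

\bibitem{Ste} G. W. Stewart, \emph{Error and perturbation bounds for subspaces associated with certain eigenvalue problems}, SIAM Rev., 15 (1973), pp.~727--764.

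\end{thebibliography}

\end{document}
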